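# Choosing the Seed Matrix in Randomized Trace Estimation and Triangle Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The random mixed trace estimator, used by Avron to count triangles, draws one vector of random signs and multiplies it by randomly chosen rows of a fixed unitary *seed* matrix. Existing analyses judge a seed by its largest entry. We ask which seed is actually the best. For every $n\times n$ seed with entries of modulus at most $\sqrt{2/n}$, we determine, up to absolute constants, the worst-case number of samples needed for error $\epsilon\le 1/4$ relative to the nuclear norm and small failure probability $e^{-L}$. For $L\le n$, the Fourier, cosine, Hartley and Walsh–Hadamard matrices are the worst possible seeds: they need $\Theta(L^2/\epsilon^2)$ samples. For $L\le n^{1/5}$, Paley's Hadamard matrix is the best possible: it needs $\Theta(L/\epsilon^2+L^2/(\epsilon\ln n))$ samples. On every individual graph, its $L^p$ error is at most $1+O(p/\ln n)$ times that of Hutchinson's fully independent estimator, for even $p\le n^{1/6}$. The same seed removes the logarithmic factor from the subsampled randomized Hadamard transform: for $r\le n^{1/6}$, $O(r/\epsilon^2)$ rows embed an $r$-dimensional subspace with probability at least $1-3/r$.

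**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms and Problem Complexity]: Computations on matrices

**General Terms:** Algorithms, Theory

**Keywords:** Triangles, Trace estimation, Hadamard matrices

## 1. INTRODUCTION

A graph with adjacency matrix $A$ has $\operatorname{trace}(A^3)/6$ triangles. The count can therefore be estimated by averaging $z^TA^3z$ over random probes $z$, and the probes can be processed in parallel. Avron [4] studied three versions of this method. Two of them draw every probe afresh. The third, TraceTriangle$_{\rm M}$, draws $n$ signs once and then needs only a random row index of a seed matrix $F$ for each probe.

The guarantee given for the third version is weaker than the one for Gaussian probes by a factor of order $\log^2(n/\delta)$, where $\delta$ is the failure probability. It depends on the seed only through $\eta=\max|F_{ja}|^2$. Accordingly, [4] regards the discrete Fourier, cosine and Hartley transforms (DFT, DCT, DHT) and Hadamard matrices as interchangeable, apart from $\eta$ and implementation cost.

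In this paper we show that the choice of seed matters, and that $\eta$ does not reveal how. Two Hadamard matrices, both with the smallest possible $\eta$, lie at opposite extremes. The sample complexity is governed by the moments of $Fx$ for vectors $x$ with about $\ln(1/\delta)$ nonzero entries, through a formula that is tight for every seed with $\eta\le2/n$ (Theorem 1).

For $\ln(1/\delta)\le n^{1/5}$, the formula shows that the four classical transforms are the worst seeds and Paley's matrix is the best, up to constant factors (Theorem 2). Both effects are visible in triangle counting (Theorems 3 and 4). For subspace embeddings of dimension at most $n^{1/6}$, the two Hadamard seeds differ even at constant failure probability (Theorem 5).

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\triangle(G)$ | Number of triangles in $G$ |
| $\lVert B\rVert_*,\ \lVert B\rVert_F,\ \lVert B\rVert$ | Nuclear, Frobenius and operator norms |
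| $\rho(G)$ | Eigenvalue triangle sparsity [4], $\lVert A^3\rVert_*/(6\triangle(G))$ |
| $\lvert x\rvert_1,\ \lvert x\rvert_2$ | Norms of a vector |
| $\lVert X\rVert_p$ | $(\mathrm E\lvert X\rvert^p)^{1/p}$, for a random variable $X$ |
| $L$ | $\lceil\ln(1/\delta)\rceil$ |
| $c,\ C$ | Positive absolute constants, which may change between lines |

## 2. RELATED WORK

### 2.1 Trace estimation

Hutchinson's estimator is $H_M(B)=\frac1M\sum_{i\le M}z_i^TBz_i$, with independent uniform sign vectors $z_i$. It achieves error $\epsilon\|B\|_F\le\epsilon\|B\|_*$ with $O(L/\epsilon^2)$ samples [8, 18]. In large dimension this is optimal for quadratic form queries [21]. Hutch++ [16] does better by using whole matrix-vector products to deflate the matrix. Our optimality claims concern the choice of seed, and not this wider class of algorithms.

The mixed estimator is due to Avron and Toledo [5]. The bound in [4, 5] is $O(\epsilon^{-2}L\log^2(n/\delta))$ samples. Other constructions also save random bits [11, 12], and we do not try to minimize their number.

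### 2.2 Subsampled orthogonal transforms

On a rank-one matrix, the mixed estimator is a Johnson–Lindenstrauss map of the kind introduced by Ailon and Chazelle [1]. For Hadamard seeds, the moment bounds of Cohen, Nelson and Woodruff [7] give $O(\epsilon^{-2}L\log(1/(\epsilon\delta)))$ samples. This is the best earlier bound we know. It is also known that a flat vector on about $L$ coordinates is a bad input for the Walsh–Hadamard matrix (see, e.g., [10]), and Lemma 5 adapts that example. Embedding an $r$-dimensional subspace with the Walsh–Hadamard matrix requires $\Omega(r\log r)$ rows [20].

Two earlier ideas underlie Theorem 1. Krahmer and Ward [13] showed that random column signs reduce norm preservation to the case of $O(L)$-sparse vectors. They require one sample of rows to work for all sparse vectors at once, whereas our reduction treats one sparse vector at a time. Ailon and Liberty [2] controlled a randomized transform through an $\ell_2\to\ell_4$ norm.

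### 2.3 Quadratic residues

The matrix we use is due to Paley [17]. The moment calculation in Lemma 6 goes back to Davenport and Erdős [9]. Legendre symbols have been used to build small-bias spaces [3] and to derandomize restricted isometries [6]. We know of no earlier work that determines the sample complexity of the mixed estimator as a function of its seed.

## 3. ALGORITHM

DEFINITION 1. *A unitary $F\in\mathbb C^{n\times n}$ is* admissible *if $|F_{ja}|^2\le2/n$ for all $j,a$. Let $D=\operatorname{diag}(d)$ have independent uniform signs. Let $J_1,\dots,J_M$ be independent uniform row indices, independent of $D$. The* mixed estimator *of a real symmetric $B$ is*
$$D_M(B)=\frac nM\sum_{i=1}^M(FDBDF^*)_{J_iJ_i}.$$
*It is* $(\epsilon,\delta)$-accurate *if $\Pr(|D_M(B)-\operatorname{trace}(B)|>\epsilon\|B\|_*)\le\delta$ for every such $B$.*

This is the estimator of [4], with the same condition on the seed. In particular, rows are sampled with replacement.

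DEFINITION 2. *Let $q\equiv3\pmod4$ be prime, let $\chi$ be the Legendre symbol modulo $q$, and let $n=q+1$. Index rows and columns by $\mathbb F_q\cup\{\infty\}$ and set*
$$P_{ja}=\begin{cases}1&j=\infty\text{ or }a=\infty,\\-1&j=a\in\mathbb F_q,\\\chi(a-j)&\text{otherwise.}\end{cases}$$
*Then $PP^T=nI$ [17]. The* Paley seed *is $P/\sqrt n$.*

**Algorithm 1** TraceTriangle$_{\rm P}(G,M)$

1. Add isolated vertices until $n-1$ is a prime $q\equiv3\pmod 4$.
2. Tabulate the squares modulo $q$ and draw $d\in\{\pm1\}^n$.
3. For $i=1,\dots,M$, in parallel:
   - Draw a row index $j$ and set $x_a\leftarrow d_aP_{ja}$ for all $a$.
   - Set $y\leftarrow Ax$ and $T_i\leftarrow y^TAy/6$.
4. Return $\frac1M\sum_iT_i$.

The prime number theorem for progressions gives $n=(1+o(1))|V|$. Apart from the border, each row of $P$ is a cyclic shift of one table, so a probe is formed in $O(n)$ time.

Write $w_{ja}=\sqrt nF_{ja}$. For $x\in\mathbb R^n$ let $w(x)=\sum_aw_{Ja}x_a$, where $J$ is a uniform row index. For an admissible seed, $\mathrm E|w(x)|^2=|x|_2^2$ and $|w(x)|\le\sqrt2|x|_1$.

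DEFINITION 3. *For integers $k\ge2$ and $s\ge1$, the* sparse moments *of $F$ are*
$$\mu_k(s)=\max\{\mathrm E|w(x)|^{2k}:\ x\in\mathbb R^n,\ |x|_2=1,\ x\text{ has at most }s\text{ nonzeros}\}.$$

THEOREM 1. *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $F$ be admissible, $n\ge8$, $0<\epsilon\le1/4$ and $0<\delta\le\delta_0$. Put*
$$M_F=\frac L\epsilon\,\sup_{k\ge2}\ \frac1k\left(\frac{\mu_k(L)}{\epsilon}\right)^{1/(k-1)}.$$
*The mixed estimator is $(\epsilon,\delta)$-accurate for every $M\ge CM_F$. For every $M<cM_F$, the guarantee fails on some positive semidefinite matrix of rank one.*

We call the DFT, DCT, DHT and Walsh–Hadamard matrices the *classical seeds*.

THEOREM 2. *In the setting of Theorem 1, suppose that $L\le n$.*

*(a) Every admissible seed satisfies*
$$c\left(\frac L{\epsilon^2}+\frac{L^2}{\epsilon\ln n}\right)\le M_F\le\frac{L^2}{\epsilon^2}.$$

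*(b) The classical seeds satisfy $M_F\ge L^2/(128\epsilon^2)$.*

*(c) If $L\le n^{1/5}$, the Paley seed satisfies $M_F\le 6L/\epsilon^2+80L^2/(\epsilon\ln n)$.*

Taking $B=A^3$ and replacing $\epsilon$ by $\epsilon/\rho(G)$ gives the following.

COROLLARY 1. *Let $G$ contain a triangle, and let $n,\epsilon,\delta$ be as in Theorem 1. If $L\le\min\{n^{1/5},\epsilon^{-1}\rho(G)\ln n\}$, then Algorithm 1 with $M\ge C\epsilon^{-2}\rho(G)^2L$ has relative error at most $\epsilon$ with probability at least $1-\delta$.*

Up to the constant, this is the bound that [4] proves for independent Gaussian probes.

The rest of this section proves Theorem 1. The quantity $\mu_k(s)^{1/k}$ is nondecreasing in both $k$ and $s$. For positive integers $a$,
$$1\le\mu_k(s)\le(2s)^{k-1},\qquad\mu_k(as)\le a^k\mu_k(s).\tag{1}$$
The first bounds hold because $|w(x)|^2$ has mean 1 and is at most $2s$. For the last, split $x$ into $a$ disjoint $s$-sparse pieces, whose Euclidean norms sum to at most $\sqrt a$.

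For an integer $p\ge2$ and a real $M>0$ define
$$h(p,M)=\sup_{k\ge2}\frac1k\Big(\frac pM\Big)^{1-1/k}\mu_k(p)^{1/k}.$$
This is nondecreasing in $p$ and nonincreasing in $M$. Its $k=2$ term is at least $\frac12\sqrt{p/M}$. For positive integers $a$,
$$h(ap,M)\le a^2h(p,M),\qquad h(p,aM)\le a^{-1/2}h(p,M).\tag{2}$$
Solving $h(L,M)\le\epsilon$ for $M$, and using $1\le k^{1/(k-1)}\le2$, gives
$$M\ge M_F\ \Longrightarrow\ h(L,M)\le\epsilon\ \Longrightarrow\ M\ge M_F/2.\tag{3}$$

LEMMA 1 (Latała [14]). *Let $\xi,\xi_1,\dots,\xi_M$ be i.i.d. real variables of mean zero, and let $2\le p\le M$ be an integer. Up to absolute constant factors in both directions,*
$$\Big\|\frac1M\sum_i\xi_i\Big\|_p\asymp\max_{k=2,\dots,p}\frac1k\Big(\frac pM\Big)^{1-1/k}\|\xi\|_k.$$

Corollary 2 of [14] states this for symmetric variables and real $k\in[2,p]$. Symmetrization costs a factor of 2. Restricting to integers costs a factor of $3/2$, because $(p/M)^{1-1/k}\|\xi\|_k$ is log-convex in $1/k$.

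The next lemma is the reduction to sparse vectors. An unlucky choice of signs differs from a typical one by a vector of small $\ell_1$ norm, and only that difference is sensitive to the seed.

LEMMA 2. *Let $F$ be admissible and $|x|_2=1$. There is a function $Z=Z(D)\ge0$ with $\Pr(Z\ge1+t)\le e^{-2t^2}$ for all $t\ge0$, such that for every $D$, every $k\ge2$ and every $s\ge1$,*
$$\big(\mathrm E_J|w(Dx)|^{2k}\big)^{1/(2k)}\le2\sqrt k+2\big(1+Z/\sqrt s\big)\mu_k(s)^{1/(2k)}.$$

PROOF. For each fixed row, Khintchine's inequality gives
$$\mathrm E_D|w(Dx)|^{2k}\le(2k-1)!!\,2^k\le(2k)^k.$$
Let $\mathcal A$ be the set of sign vectors for which $\mathrm E_J|w(Dx)|^{2k}\le(4k)^k$ for all $k\ge2$. By Markov's inequality, $\Pr(\mathcal A)\ge1-\sum_{k\ge2}2^{-k}=1/2$. Define
$$Z(d)=\min_{d'\in\mathcal A}\ \sum_{a:\,d_a\ne d'_a}|x_a|.$$
Changing $d_a$ changes $Z$ by at most $|x_a|$. By the bounded differences inequality, each tail of $Z-\mathrm EZ$ is at most $e^{-2t^2}$. Since $\Pr(Z=0)\ge1/2$, the lower tail forces $\mathrm EZ<1$. The upper tail then gives the stated bound on $Z$.

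For a minimizer $d'$ we have $Dx=D'x+2u$, with $|u|_2\le1$ and $|u|_1=Z$. Sort the entries of $u$ by decreasing modulus and split them into blocks $u^{(1)},u^{(2)},\dots$ of size $s$. Then $|u^{(l+1)}|_2\le|u^{(l)}|_1/\sqrt s$, so $\sum_l|u^{(l)}|_2\le1+Z/\sqrt s$. Now apply Minkowski's inequality, using the definition of $\mathcal A$ for $D'x$ and that of $\mu_k(s)$ for each block. □

For a unit vector $x$, write $X_x=D_M(xx^T)-1$.

LEMMA 3. *For an admissible seed and integers $2\le p\le M$, we have $\|X_x\|_p\le Ch(p,M)$.*

PROOF. Condition on $D$. The variable $Y=|w(Dx)|^2$ has mean exactly 1, and $X_x$ is the average of $M$ independent copies of $Y-1$. Lemma 2 with $s=p$ gives
$$\|Y-1\|_k\le2\|Y\|_k\le16k+16(1+Z/\sqrt p)^2\mu_k(p)^{1/k}.$$
By Lemma 1, the conditional $L^p$ norm of $X_x$ is at most
$$C\sqrt{p/M}+C(1+Z/\sqrt p)^2h(p,M).$$
Take the $L^p$ norm over $D$, and use $\|Z\|_{2p}\le C\sqrt p$ and $\sqrt{p/M}\le2h(p,M)$. □

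LEMMA 4. *Every admissible seed with $n\ge8$ has $\mu_2(8)\ge3/2$.*

PROOF. Fix eight coordinates, and let $x=\sigma/\sqrt8$ on them, with uniform signs $\sigma$. For a fixed row, the $8\times8$ matrix $K_{ab}=\operatorname{Re}(w_{Ja}\overline{w_{Jb}})$ is positive semidefinite. Its rank and its diagonal entries are at most 2. Put $t=\operatorname{trace}(K)$. Since $8|w(x)|^2=\sigma^TK\sigma$,
$$64\,\mathrm E_\sigma|w(x)|^4=t^2+2\|K\|_F^2-2\sum_aK_{aa}^2\ge2t^2-4t.$$
As $\mathrm E_Jt=8$, the right side has mean at least 96. Some choice of $\sigma$ therefore gives the claim. □

PROOF (of Theorem 1). *Upper bound.* Let $M\ge aM_F$ for a large integer constant $a$. Note that $M_F\ge L/(2\epsilon^2)\ge L$. Diagonalize $B=\sum_l\lambda_lx_lx_l^T$. By linearity, Lemma 3, (2) and (3),
$$\|D_M(B)-\operatorname{trace}(B)\|_L\le\sum_l|\lambda_l|\,\|X_{x_l}\|_L\le Ca^{-1/2}\epsilon\|B\|_*\le\epsilon\|B\|_*/e.$$
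Markov's inequality bounds the failure probability by $e^{-L}\le\delta$.

*Lower bound.* Suppose that $\Pr(|X_x|>\epsilon)\le\delta$ for all unit vectors $x$.

We first exclude very small $M$. For the vector of Lemma 4, $Y=|w(x)|^2$ satisfies $Y\le16$ and
$$3/2\le\mathrm EY^2\le5/4+256\Pr(Y>5/4).$$
The error exceeds $1/4$ if the eight relevant signs are positive and every sample has $Y>5/4$. Hence $\delta\ge2^{-8-10M}$, which gives $L\le14M$.

Let $p=\lceil L/a\rceil$, where $a\ge56$ is an integer constant chosen below. For $\delta_0$ small enough we have $8\le p\le2L/a$, and so $2p\le M$.

By (1), the terms of $h(p,M)$ with $k>p$ are at most $2\sqrt{p/M}$. Thus some $k\le p$ gives a term of at least $h(p,M)/4$. Let $x$ attain $\mu_k(p)$, and put $Y=|w(x)|^2$. Lemma 4 gives $\|Y\|_k\ge\sqrt{3/2}$, so
$$\|Y-1\|_k\ge\|Y\|_k-1\ge\mu_k(p)^{1/k}/6.$$
With probability at least $2^{-p}$, all signs on the support of $x$ are positive. Applying Lemma 1 on this event, and then Lemma 3 with (2), gives
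$$\|X_x\|_p\ge c\,h(p,M),\qquad\|X_x\|_{2p}\le C\,h(p,M).$$
The Paley–Zygmund inequality for $|X_x|^p$ now yields
$$\Pr\big(|X_x|>\tfrac12\|X_x\|_p\big)\ge(1-2^{-p})^2\left(\frac{\|X_x\|_p}{\|X_x\|_{2p}}\right)^{2p}\ge e^{-C_1p},$$
where $C_1$ does not depend on $a$.

Choose $a\ge4C_1$. The last probability is then at least $e^{-L/2}>\delta$, so $\|X_x\|_p\le2\epsilon$. Consequently $h(L,M)\le a^2h(p,M)\le C_2\epsilon$ for an integer constant $C_2$. By (2), $h(L,C_2^2M)\le\epsilon$, and (3) gives $M\ge M_F/(2C_2^2)$. □

## 4. RANKING THE SEEDS

We now evaluate the sparse moments. With indices $0\le j,a<n$, the classical seeds have the following entries $w_{ja}$.

- DFT: $e^{-2\pi\mathrm i ja/n}$.
- DHT: $\cos(2\pi ja/n)+\sin(2\pi ja/n)$.
- DCT: $1$ for $j=0$, and $\sqrt2\cos(\pi j(a+\frac12)/n)$ otherwise.
- Walsh–Hadamard, for $n$ a power of two: $(-1)^{\langle j,a\rangle}$, with the inner product of binary expansions.

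LEMMA 5. *Let $F$ be a classical seed and let $s\le n$ be a power of two. Let $x$ equal $s^{-1/2}$ on the first $s$ coordinates and zero elsewhere. Then $\Pr(|w(x)|^2\ge s/2)\ge1/(8s)$.*

PROOF. For the first three seeds, $\operatorname{Re}w_{ja}\ge1/\sqrt2$ whenever $a<s$ and $0\le j\le n/(8s)$. For the fourth, $w_{ja}=1$ whenever $a<s$ and $s$ divides $j$. □

LEMMA 6. *For every set $S$ of at least two columns of $P$,*
$$\Big|\mathrm E\prod_{a\in S}P_{Ja}\Big|\le2|S|/\sqrt n.\tag{4}$$
*Consequently, the Paley seed has $\mu_k(s)\le k^k+4ks^k/\sqrt n$.*

PROOF. Weil's bound states that $|\sum_{j\in\mathbb F_q}\chi(f(j))|\le(\deg f-1)\sqrt q$ for a nonconstant squarefree polynomial $f$ [15, Theorem 5.41]. Take $f(j)=\prod_{a\in S\setminus\{\infty\}}(a-j)$. The rows $j\in S\cup\{\infty\}$ change the sum by at most $|S|+1$. This proves (4).

Now expand $\mathrm E\,w(x)^{2k}$ over $2k$-tuples of columns. The tuples in which every column occurs an even number of times contribute exactly what they would for independent signs. This is at most $(2k-1)!!\le k^k$. By (4), the other tuples contribute at most $4kn^{-1/2}|x|_1^{2k}\le4ks^k/\sqrt n$. □

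PROOF (of Theorem 2). (a) The upper bound follows from (1), and the term $k=2$ gives $M_F\ge L/(2\epsilon^2)$.

For the other term, fix a row of $\sqrt nF$. Its real or its imaginary part has squared norm at least $n/2$. Keep the $L$ entries of largest modulus in that part, and normalize to get $x$. On this row $|w(x)|^2\ge L/2$, so $\mu_k(L)\ge(L/2)^k/n$. Taking $k=\lceil\ln n\rceil+1$ gives $M_F\ge L^2/(2ek\epsilon)$.

(b) Take a power of two $s\in(L/2,L]$. Lemma 5 gives $\mu_2(L)\ge s/32\ge L/64$. Use the term $k=2$.

(c) Put $z=L/(\epsilon\sqrt n)$. By Lemma 6,
$$\frac1k\left(\frac{\mu_k(L)}\epsilon\right)^{1/(k-1)}\le\frac2\epsilon+\frac{8L}k\,z^{1/(k-1)}.$$
If $z\le n^{-1/10}$, the inequality $e^{-t}\le1/t$ bounds the last term by $80L/\ln n$. Otherwise $z^{1/(k-1)}\le\max(1,z)\le n^{1/10}z$, and the last term is at most $4L^2n^{-2/5}/\epsilon\le4/\epsilon$. □

## 5. COMPARING SEEDS ON GRAPHS

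Theorem 2 takes the worst case over all symmetric matrices. The loss of the classical seeds already occurs for triangle counts with $\rho(G)$ close to 1. In particular, it affects the DCT used in TraceTriangle$_{\rm M}$.

THEOREM 3. *Let $F$ be a classical seed and $0<\epsilon\le10^{-3}$. Let $\delta$ be below a sufficiently small absolute constant, with $L\le n$. There is an $n$-vertex graph with $\rho(G)<2$ on which $D_M(A^3)/6$ has relative error greater than $\epsilon$ with probability greater than $\delta$, for every $M<cL^2/\epsilon^2$.*

PROOF. Take a power of two $s\in(L/4,L/2]$. We may assume $s\ge8$. Let $G$ be a clique on the first $s$ vertices, with the other vertices isolated. Its nonzero eigenvalues are $s-1$, once, and $-1$, with multiplicity $s-1$. Hence $\rho(G)=1+2/(s(s-2))$.

Condition on the first $s$ signs being positive. With $x$ as in Lemma 5 and $\gamma=1/((s-1)(s-2))$, the signed relative error of one sample is
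$$W=(1+\gamma)|w(x)|^2-\frac\gamma s\sum_{a<s}|w_{Ja}|^2-1.$$
We have $\mathrm EW=0$ and $|W|\le3s$. By Lemma 5, $W\ge s/4$ with probability at least $1/(8s)$, so $v=\mathrm EW^2\ge s/128$.

Let $\mathbb Q$ be the law under which the samples are independent, each with density $1+\epsilon W/v$ relative to its original law. This density lies in $[1/2,3/2]$. Under $\mathbb Q$, each $W_i$ has mean $\epsilon$ and variance at least $v/2$. Thus $T=\sum_i(W_i-\epsilon)$ is centered under $\mathbb Q$ and satisfies $\mathrm E_{\mathbb Q}T^4\le Cs(\mathrm E_{\mathbb Q}T^2)^2$.

For any centered $T$, Hölder's inequality gives
$$\frac{(\mathrm ET^2)^{3/2}}{(\mathrm ET^4)^{1/2}}\le\mathrm E|T|=2\,\mathrm E\max(T,0)\le2\sqrt{\mathrm ET^2\,\Pr(T>0)}.$$
Hence $\mathbb Q(T>0)\ge c/s$. By Cauchy–Schwarz, $\mathbb Q(T>0)^2\le(1+\epsilon^2/v)^M\Pr(T>0)$. Removing the conditioning, the failure probability is at least
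$$2^{-s}(c/s)^2e^{-128M\epsilon^2/s}\ge e^{-L/2-512M\epsilon^2/L}$$
for large $L$. This exceeds $\delta$ when $M\le L^2/(2048\epsilon^2)$. □

With the Paley seed, no graph behaves much worse than it does under independent probes, at least for moments up to order $\ln n$. Let $\bar B$ denote the entrywise absolute value of $B$.

THEOREM 4. *For the Paley seed, every real symmetric $B$, every $M\ge1$ and every even $p$ with $2\le p\le n^{1/6}$,*
$$\|D_M(B)-\operatorname{trace}(B)\|_p\le\Big(1+\frac{Cp}{\ln n}\Big)\,\|H_M(\bar B)-\operatorname{trace}(\bar B)\|_p.$$

For $B=A^3$ we have $\bar B=B$, so the two estimators are compared on the same graph. The factor is $1+o(1)$ when $p=o(\ln n)$. For general $B$ we have $\|\bar B\|_F=\|B\|_F$, so moment bounds for $H_M$ in terms of the Frobenius norm also carry over.

PROOF. For an ordered pair $e=(a,b)$ with $a\ne b$ and a vector $z$, write $z_e=z_az_b$. Let $Q(z)=\sum_e|B_e|z_e$, and let $\omega_i$ be row $J_i$ of $P$. All probes are sign vectors, so
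$$M\big(D_M(B)-\operatorname{trace}(B)\big)=\sum_i\sum_eB_ed_e\,\omega_{i,e}.\tag{5}$$

Put $\beta=4p/\sqrt n$. Let $z_i$ be uniform sign vectors and let $\xi_i+\beta$ be Poisson with mean $\beta$. Take all these variables independent of each other and of $d$. We claim that for any $m\le p$ pairs $e_1,\dots,e_m$, with repetitions allowed,
$$\Big|\mathrm E\prod_l\omega_{i,e_l}\Big|\le\mathrm E\prod_l(z_{i,e_l}+\xi_i).\tag{6}$$
For $m=0$ both sides are 1. For $m=1$ both sides vanish, since the columns of $P$ are orthogonal.

Let $m\ge2$. The cumulants of $\xi_i$ are $0,\beta,\beta,\dots$, so its moments are nonnegative and $\mathrm E\xi_i^m\ge\beta$. The right side of (6) is therefore at least $\mathrm E\prod_lz_{i,e_l}+\beta$. If every index occurs an even number of times, this exceeds 1. Otherwise, (4) bounds the left side by $\beta$. This proves (6).

Expand the $p$th moment of (5). Each term factors into a product of entries of $B$, an expectation $\mathrm E\prod d_e\in\{0,1\}$, and one expectation as in (6) for each $i$. Comparing term by term, the $L^p$ norm of (5) is at most that of
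$$\sum_i\sum_e|B_e|d_e(z_{i,e}+\xi_i)=\sum_iQ(Dz_i)+\Xi\,Q(d),\qquad\Xi=\sum_i\xi_i.$$
The vectors $Dz_i$ are independent and uniform. The first sum therefore has norm
$$R=M\|H_M(\bar B)-\operatorname{trace}(\bar B)\|_p.$$
It remains to show that $\|\Xi\|_p\|Q(d)\|_p\le CpR/\ln n$.

The variable $\Xi$ is a centered Poisson variable with parameter $M\beta$. For $\theta>0$,
$$\mathrm E|\Xi|^p\le(p/\theta)^p\,\mathrm Ee^{\theta|\Xi|}\le2(p/\theta)^p\exp\big(M\beta(e^\theta-1-\theta)\big).$$

If $M\le n^{2/5}$, take $\theta=(\ln n)/10$. The exponent is at most $4p$, so $\|\Xi\|_p\le Cp/\ln n$. Jensen's inequality gives $\|Q(d)\|_p\le R$, which settles this case.

If $M>n^{2/5}$, take $\theta=n^{1/5}/\sqrt M<1$. The exponent is at most $M\beta\theta^2\le4p$, so $\|\Xi\|_p\le Cp\sqrt Mn^{-1/5}$. Hypercontractivity for polynomials of degree two in random signs gives
$$\|Q(d)\|_p\le(p-1)\|Q(d)\|_2\le pR/\sqrt M.$$
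The product is at most $Cp^2n^{-1/5}R\le Cpn^{-1/30}R$, and $n^{-1/30}\le30/\ln n$. □

## 6. EMBEDDING SUBSPACES

The same probes can sketch a whole subspace. Let $U\in\mathbb R^{n\times r}$ have orthonormal columns, and let $\Pi$ be the $M\times n$ matrix whose $i$th row is row $J_i$ of $\sqrt{n/M}\,FD$.

Suppose the seed is Walsh–Hadamard, $r$ is a power of two, and $U$ spans the first $r$ coordinates. Then $FDU$ has only $r$ distinct rows, all equally likely. By the coupon collector bound, $\Pi U$ needs $\Omega(r\log r)$ rows just to have full rank with constant probability; compare [20]. Changing the Hadamard matrix removes this logarithm.

THEOREM 5. *For the Paley seed, let $r\le n^{1/6}$ and $M\ge2r$. For every $U$ as above, with probability at least $1-3/r$,*
$$\|(\Pi U)^T\Pi U-I\|\le C\sqrt{r/M}.$$

PROOF. We use the sixth-moment case of a theorem of Tikhomirov [19]. Let $X_1,\dots,X_M$, with $M\ge2r$, be i.i.d. centered vectors in $\mathbb R^r$ with identity covariance. Suppose that $\mathrm E\langle X_i,y\rangle^6\le K$ for all unit $y$. Then, with probability at least $1-1/r$,
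$$\Big\|\frac1M\sum_iX_iX_i^T-I\Big\|\le C_K\Big(\frac{\max_i|X_i|_2^2}M+\sqrt{\frac rM}\Big),\tag{7}$$
where $C_K$ depends only on $K$.

Let $X_i=\pm U^TD\omega_i$, where $\omega_i$ is row $J_i$ of $P$ and the extra signs are independent and uniform. Given $D$, these vectors are i.i.d. and centered, with identity covariance. Their sample covariance is $(\Pi U)^T\Pi U$.

Lemma 6 gives $\mu_3(r)\le39$. Take a $\frac12$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. Apply Lemma 2, with $k=3$ and $s=r$, to $Uy$ for each $y$ in the net. Except with probability $5^re^{-8r}\le1/r$, all the resulting variables satisfy $Z\le1+2\sqrt r$. In that case the norm $y\mapsto(\mathrm E_J|w(DUy)|^6)^{1/6}$ is bounded by an absolute constant on the net, and by twice that constant on the sphere. So (7) applies with an absolute $K$.

Finally, each $D\omega_i$ is unconditionally a uniform sign vector. Hence $|X_i|_2^2-r$ is a centered polynomial of degree two in random signs, with variance at most $2r$. By hypercontractivity its fourth moment is at most $324r^2$. Markov's inequality and a union bound give $\max_i|X_i|_2^2\le r+5\sqrt{rM}$, except with probability at most $1/M\le1/r$. Substituting in (7) completes the proof. □

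## 7. CONCLUSIONS

Among admissible seeds, the worst-case accuracy of the mixed estimator is decided by the action of the seed on vectors with about $\ln(1/\delta)$ nonzero entries. We have proved:

- A formula, tight up to constants, for the sample complexity of every admissible seed.
- That the classical seeds are the worst for $\ln(1/\delta)\le n$, and Paley's is the best for $\ln(1/\delta)\le n^{1/5}$, up to constants.
- That the Paley seed matches independent probes on every graph, within a constant factor for moments up to order $\ln n$, and embeds subspaces of dimension $r\le n^{1/6}$ with $O(r/\epsilon^2)$ rows.

We have run no experiments, and we do not claim that the exponents $1/5$ and $1/6$ are sharp. Our lower bounds use sampling with replacement, as in [4]. The best seed for sampling without replacement remains to be determined.

## 8. REFERENCES

[1] N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. In *STOC*, 2006.

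[2] N. Ailon and E. Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete Comput. Geom.*, 42, 2009.

[3] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures Algorithms*, 3, 1992.

[4] H. Avron. Counting triangles in large graphs using randomized matrix trace estimation. In *KDD-LDMTA*, 2010.

[5] H. Avron and S. Toledo. Randomized algorithms for estimating the trace of an implicit symmetric positive semi-definite matrix. *J. ACM*, 58, 2011.

[6] A. S. Bandeira, M. Fickus, D. G. Mixon, and J. Moreira. Derandomizing restricted isometries via the Legendre symbol. *Constr. Approx.*, 43, 2016.

[7] M. B. Cohen, J. Nelson, and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. In *ICALP*, 2016.

[8] A. Cortinovis and D. Kressner. On randomized trace estimates for indefinite matrices with an application to determinants. *Found. Comput. Math.*, 22, 2022.

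[9] H. Davenport and P. Erdős. The distribution of quadratic and higher residues. *Publ. Math. Debrecen*, 2, 1952.

[10] O. N. Fandina, M. M. Høgsgaard, and K. G. Larsen. The fast Johnson–Lindenstrauss transform is even faster. In *ICML*, 2023.

[11] D. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. In *RANDOM*, 2011.

[12] M. A. Khan, R. Pratap, and A. Sharma. Accurate trace estimation with fewer random bits via recursive TensorSketch. arXiv:2609.18577, 2026.

[13] F. Krahmer and R. Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM J. Math. Anal.*, 43, 2011.

[14] R. Latała. Estimation of moments of sums of independent real random variables. *Ann. Probab.*, 25, 1997.

[15] R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, second edition, 1997.

[16] R. A. Meyer, C. Musco, C. Musco, and D. P. Woodruff. Hutch++: Optimal stochastic trace estimation. In *SOSA*, 2021.

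[17] R. E. A. C. Paley. On orthogonal matrices. *Journal of Mathematics and Physics*, 12, 1933.

[18] F. Roosta-Khorasani and U. Ascher. Improved bounds on sample size for implicit matrix trace estimators. *Found. Comput. Math.*, 15, 2015.

[19] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018.

[20] J. A. Tropp. Improved analysis of the subsampled randomized Hadamard transform. *Adv. Adapt. Data Anal.*, 3, 2011.

[21] K. Wimmer, Y. Wu, and P. Zhang. Optimal query complexity for estimating the trace of a matrix. In *ICALP*, 2014.
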